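# A Cycle-Packing Approach to the Worst-Case Limits of CRNA Scheduling with Handovers

Claude

*Autonomous unpublished manuscript*

We determine how closely the two-stage model of Sinha, Bansal, Ozaltin and Russell for assigning Certified Registered Nurse Anesthetists (CRNAs) to surgeries can be approximated in the worst case. If $m$ CRNAs are called and a handover costs $c^h$, a minimum-cost flow gives a convex lower bound and a schedule whose values differ by at most $c^hm$. We prove that this error of one handover per CRNA is asymptotically best possible. For every $\varepsilon>0$, with a number of staggered, equal-length shifts depending only on $\varepsilon$, (a) it is NP-hard to distinguish second-stage cost zero from cost at least $(1-\varepsilon)c^hm$; (b) the cost can be that large while the LP relaxation has value zero, even with every valid inequality on at most a small fixed fraction of the CRNAs; and (c) on some instances, every lower bound that is convex in the per-shift head counts errs by at least $(1-\varepsilon)c^hm$. If each CRNA costs $c^f$, the two-stage problem has a $(1+c^h/c^f)$-approximation for every fixed number of shifts. Unless P = NP, no smaller ratio is achievable for all fixed numbers of shifts. The lower bounds allow the numbers of operating rooms and periods to grow.

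**Key words:** CRNA Scheduling, Handovers, Hardness of Approximation, Valid Inequalities, Cycle Packing

## 1. Introduction

When a patient's anesthesia care changes hands during surgery, information can be lost. Hospitals therefore prefer schedules in which one CRNA stays with a case throughout, and one way to pursue this is to use overlapping shifts.

Sinha et al. (n.d.) model the resulting decisions as a two-stage stochastic integer program, Stochastic CRNA Scheduling with Handovers (SCSH). CRNAs are called in the first stage and assigned to operating rooms (ORs) in the second. The authors strengthen the second stage in two ways. They describe the convex hull of one CRNA's assignment and handover constraints over two consecutive periods. They also show that some optimal schedule has each CRNA hand over at most once, at the end of the shift. Both additions speed up their algorithm on hospital data.

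We ask how much further this program can go. One could convexify over the whole day and over many CRNAs at once, pass to an extended formulation, or abandon linear programming. As a benchmark, consider ignoring handovers between regular CRNAs altogether and repairing the schedule greedily. This loses at most one handover per CRNA.

We show that, with sufficiently many staggered shifts and no bound on the numbers of ORs and periods, this benchmark cannot be improved by a constant factor. Even when a schedule with no handover and no under-staffing exists, it is NP-hard to find one costing less than $1-\varepsilon$ handovers per CRNA. For inequalities on a small fraction of the CRNAs, and for convex bounds in the head counts, we prove the same limit without any complexity assumption.

The number of shifts in these results depends only on $\varepsilon$. This matters because a shift menu does not grow with the workforce. It is also the main difficulty in the proof, since many CRNAs must then be interchangeable.

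Section 2 discusses earlier work, and Section 3 states the model. Section 4 gives the benchmark algorithm and Section 5 the matching lower bounds. Section 6 describes their scope, and Section 7 concludes.

## 2. Literature Review

Section 2.1 covers scheduling, and Section 2.2 covers the graph-theoretic tools. Section 2.3 lists our contributions.

### 2.1. Shift Scheduling and Handovers

Selecting fixed-time jobs for identical machines is a minimum-cost flow problem (Arkin and Silverberg 1987), and our benchmark adapts that idea. When machines have individual availability intervals, deciding whether all jobs fit without preemption is NP-complete; see Kolen et al. (2007), and Anapolska et al. (2024) for extensions. Kolen and Kroon (1993) classify the complexity of such problems by shift structure. Kolen and Kroon (1994) compare machine requirements with and without preemption at shift ends.

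These NP-completeness results separate zero handovers from one. We know of no earlier result that determines how well the number of handovers can be approximated.

Tight second-stage formulations are studied by Kim and Mehrotra (2015) and Bansal et al. (2018). The convex hull of Sinha et al. belongs to this line of work. They assess its effect on the full second stage computationally.

### 2.2. Disjoint Paths and Cycle Packing

Vygen (1995) proves that the arc-disjoint paths problem in acyclic digraphs stays NP-complete under an Eulerian condition, which he enforces with one extra commodity. Marx (2003) turns such instances into circular-arc coloring instances by a topological ordering. We use both ideas. Our formula relating handovers to cycles is analogous to the formula for interchange distance between strings (Amir et al. 2009).

The closest inapproximability results are those of Krivelevich et al. (2007). For packing cycles in $N$-vertex digraphs, they prove an integrality gap of $\Omega(\log N/\log\log N)$ and quasi-NP-hardness within $\log^{1-\varepsilon}N$. We share their strategy of forcing unintended cycles to be long. Their results concern general digraphs. We need Eulerian digraphs in which a constant number of vertices meets every cycle.

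We also borrow the replacement of vertices by groups joined through random matchings from Guruswami and Lee (2015), and the deletion of short cycles from Erdős (1959).

### 2.3. Contributions

i. We prove that one handover per CRNA is the additive approximation threshold of the second stage, unless P = NP. Hardness within $(1-\varepsilon)c^hm$ needs only a constant number of equal-length shifts, depending on $\varepsilon$.

ii. We prove the same bound unconditionally for all valid inequalities on a small constant fraction of the CRNAs, and for all convex lower bounds in the head counts.

iii. We show that, with a common staffing cost $c^f$ and unless P = NP, $1+c^h/c^f$ is the smallest ratio achievable for SCSH for every fixed number of shifts.

iv. We prove that arc-disjoint cycle packing is NP-hard to approximate within any given constant, even in Eulerian digraphs with a feedback vertex set of size depending only on that constant.

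## 3. Model Formulation

We use the model of Sinha et al., with the first stage written in head counts. Each of the $k=|S|$ shifts is an interval of periods, and shift $s$ has a roster $I_s$. A *staffing vector* $\mathbf n$ calls $n_s\le |I_s|$ CRNAs on shift $s$. All costs are positive rationals. Table 1 lists the remaining notation.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $J,\ T,\ \Omega$ | ORs, periods and scenarios; scenario $\omega$ has probability $p_\omega$ |
| $c^f_s,\ c^h,\ c^u$ | cost of a CRNA on shift $s$, a handover, and an under-staffed OR-period |
| $m=\sum_s n_s$ | number of CRNAs called; they are indexed by $i=1,\dots,m$ |
| $z_{it}$ | 1 if CRNA $i$ is on duty in period $t$, and 0 otherwise |
| $\lambda_t(\mathbf n)$ | sum of $n_s$ over the shifts covering period $t$ |
| $\alpha_{jt}$ | 1 if OR $j$ has an active surgery in period $t$, and 0 otherwise |
| $J_t$ | ORs in which the same surgery is active in periods $t$ and $t+1$ |

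The two-stage problem is

$$v^*=\min_{\mathbf n}\ \sum_{s\in S}c^f_sn_s+\sum_{\omega\in\Omega}p_\omega Q(\omega,\mathbf n).\tag{1}$$

We drop $\omega$ when the scenario is fixed. Index $0$ denotes a dummy CRNA that represents under-staffing, and $i$ ranges over the regular CRNAs. With all variables binary,

$$
\begin{aligned}
Q(\mathbf n)=\min\ \ & c^h\sum_{i,t}(w_{it}+\bar w_{it})+c^u\sum_{j,t}x_{0jt} &&& \text{(2a)}\\
\text{s.t.}\ \ & \textstyle\sum_j x_{ijt}\le z_{it} && \forall i,t, & \text{(2b)}\\
& w_{it}\ge x_{ijt}-x_{ij(t+1)} && \forall i,t,\ j\in J_t, & \text{(2c)}\\
& \bar w_{it}\ge x_{0jt}+x_{ij(t+1)}-1 && \forall i,t,\ j\in J_t, & \text{(2d)}\\
& x_{0jt}+\textstyle\sum_i x_{ijt}=\alpha_{jt} && \forall j,t. & \text{(2e)}
\end{aligned}
$$

Sinha et al. add the following valid inequalities and optimality-preserving equalities:

$$w_{it}\ge\sum_{j\in\bar J}\big(x_{ijt}-x_{ij(t+1)}\big)\qquad\forall \bar J\subseteq J_t,\tag{3}$$

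$$w_{it}=0\qquad\text{unless $t$ is the last period of the shift of $i$.}\tag{4}$$

A handover is any change of assignee, regular or dummy, between consecutive periods of a surgery. Suppose a schedule has $H$ handovers and $U$ pairs $(i,t)$ in which an on-duty CRNA is idle. It covers $\sum_t\lambda_t(\mathbf n)-U$ OR-periods with regular CRNAs, so its cost is

$$B(\mathbf n)+c^uU+c^hH,\qquad\text{where}\quad B(\mathbf n)=c^u\Big(\sum_{j,t}\alpha_{jt}-\sum_t\lambda_t(\mathbf n)\Big).\tag{5}$$

The function $B$ is affine. A second-stage instance is *balanced* if $\sum_j\alpha_{jt}=\lambda_t(\mathbf n)$ for every $t$. In that case $B(\mathbf n)=0$.

## 4. A Flow-Based Algorithm for SCSH

Charging only for handovers to and from the dummy gives the relaxation

$$F(\mathbf n)=\min\Big\{c^u\sum_{j,t}(\alpha_{jt}-y_{jt})+c^h\sum_t\sum_{j\in J_t}|y_{jt}-y_{j(t+1)}|\ :\ \sum_jy_{jt}\le\lambda_t(\mathbf n),\ 0\le y_{jt}\le\alpha_{jt}\Big\}.\tag{6}$$

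The algorithm solves (6) as a minimum-cost flow problem and staffs the covered periods greedily. Appendix B contains the proofs of all propositions and corollaries.

**PROPOSITION 1.** *The function $F$ is convex on $\mathbb R^S_+$. For every staffing vector, $F(\mathbf n)\le Q(\mathbf n)$, and a schedule of cost at most $F(\mathbf n)+c^hm$ can be found in polynomial time.*

**COROLLARY 1.** *For every fixed number of shifts, SCSH has a polynomial-time approximation algorithm with ratio $1+c^h/\min_sc^f_s$.*

## 5. Lower Bounds for the Second-Stage Problem

Throughout this section, $c^h$ and $c^u$ are arbitrary fixed positive rationals. Section 5.1 relates handovers to cycles, and Section 5.2 constructs networks with few disjoint cycles. Sections 5.3 and 5.4 give the consequences for algorithms and formulations.

### 5.1. Handovers and Cycle Packings

A *network* $\mathcal N$ is an acyclic directed multigraph with distinct terminals $a_s,b_s$ for $s\in S$. No arc enters a source $a_s$ or leaves a sink $b_s$.

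The vector $\mathbf n$ is *routable* if there are arc-disjoint paths, $n_s$ of them from $a_s$ to $b_s$ for each $s$. It is *fractionally routable* if there are $a_s$–$b_s$ flows of values $n_s$ with total load at most one on every arc.

Let $\mathcal N(\mathbf n)$ be $\mathcal N$ together with $n_s$ *return arcs* from $b_s$ to $a_s$ for each $s$, one per CRNA. Let $\nu$ be the largest number of arc-disjoint directed cycles in $\mathcal N(\mathbf n)$. We call a digraph *Eulerian* if in-degree equals out-degree at every vertex.

A network and a positive integer $M$ define a scheduling instance. Number the vertices $0,1,2,\dots$ topologically, with $a_1,\dots,a_k$ first and $b_1,\dots,b_k$ last, and place vertex $v$ at time $Mv$. Each arc becomes a surgery, in its own OR, running between the times of its ends. Shift $s$ runs from the time of $a_s$ to that of $b_s$. The shifts are staggered and have equal length.

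**PROPOSITION 2.** *Suppose $c^uM\ge c^hm$. Then:*

*(a) $Q(\mathbf n)\ge B(\mathbf n)+c^h(m-\nu)$.*

*(b) If $\mathbf n$ is routable, then $Q(\mathbf n)=B(\mathbf n)$.*

*(c) If $\mathcal N(\mathbf n)$ is Eulerian, then the instance is balanced and $Q(\mathbf n)=c^h(m-\nu)$.*

**EXAMPLE 1.** Let $\mathcal N$ have the arcs $(a_1,b_2)$ and $(a_2,b_1)$, and let $\mathbf n=(1,1)$. The shifts are $[0,2M]$ and $[M,3M]$, and the surgeries are $[0,3M]$ and $[M,2M]$. The digraph $\mathcal N(\mathbf n)$ is a single cycle, so $m-\nu=1$. Indeed, CRNA 1 passes the long surgery to CRNA 2 at time $2M$.

### 5.2. Networks with Few Disjoint Cycles

Write $\beta(G)$ for the independence number of a graph $G$. The next proposition is our main construction.

**PROPOSITION 3.** *Fix an integer $\Delta\ge1$ and $\eta\in(0,1)$. There is a number $k\le\exp(O(\Delta^4/\eta))$ with the following property. Given an $N$-vertex graph $G$ of maximum degree at most $\Delta$ and an integer $q$ with $N/(\Delta+1)\le q\le N$, one can build in polynomial time a network with $k$ shifts and a vector $\mathbf n$ such that $\mathcal N(\mathbf n)$ is Eulerian and:*

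*(a) If $\beta(G)\ge q$, then $\mathbf n$ is routable.*

*(b) If $\beta(G)\le\eta q$, then $\nu\le6\eta m$.*

*(c) If $G$ consists of $\ell$ copies of a graph $G_0$ of even order and $q=N/2$, then $\mathcal N$ can be taken to be a union of $\ell$ arc-disjoint networks with the same terminals. In each of them $\mathbf n/\ell$ is fractionally routable, and $m/\ell$ does not depend on $\ell$.*

In the construction, every vertex of $G$ offers one route to every shift, and certain routes of adjacent vertices share a surgery. The obstacle is that two CRNAs may trade routes. This forms a cycle with two return arcs, which costs only half a handover per CRNA. Giving the conflicts between routes large girth does not by itself prevent short cycles, because routes of the same shift have the same terminals.

We instead impose large girth on a fixed graph whose vertices are the shifts, and we repeat the conflicts in two successive rounds. If $\beta(G)$ is small, few paths can avoid changing route in either round. A path that changes route in both rounds starts with a first-round change and ends with a second-round change. The next such path on a cycle therefore cannot undo that last change, and the cycle must be long. Appendix A gives the details.

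### 5.3. Hardness of Approximation

We use the following known result (Alon et al. 1995). Chan (2016) gives sharper parameters, restated as Theorem 6 of Guruswami and Lee (2015).

**LEMMA 1.** *For every $\eta\in(0,1)$ there is an integer $\Delta\le(2/\eta)^{O(1)}$ such that, given a graph $G$ of maximum degree at most $\Delta$ and a positive integer $q$, it is NP-hard to distinguish $\beta(G)\ge q$ from $\beta(G)\le\eta q$.*

Combining it with Propositions 2 and 3 gives our main result.

**PROPOSITION 4.** *For every $\varepsilon\in(0,1)$ there is a number $k\le\exp((2/\varepsilon)^{O(1)})$ such that, on balanced instances with $k$ shifts of equal length, it is NP-hard to distinguish*

$$Q(\mathbf n)=0\qquad\text{from}\qquad Q(\mathbf n)\ge(1-\varepsilon)\,c^hm.$$

*Likewise, for Eulerian digraphs in which $k$ vertices meet every cycle, it is NP-hard to distinguish $\nu=m$ from $\nu\le\varepsilon m$, where $m$ is given.*

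Thus, unless P = NP, no polynomial-time schedule or lower bound improves the error in Proposition 1 by a constant factor on all instances. Corollary 1 is tight as well.

**COROLLARY 2.** *Fix a rational $c^f>0$ and $\varepsilon\in(0,1)$, and let $k$ be as in Proposition 4. It is NP-hard to approximate SCSH within any ratio below $1+(1-\varepsilon)c^h/c^f$, even with one scenario and $k$ equal-length shifts with $c^f_s=c^f$.*

### 5.4. Limits of Valid Inequalities and Convex Bounds

Let $\mathcal P(\mathbf n)$ be the set of binary points satisfying (2b)–(2e) and (4). An inequality is *$\ell$-local* if it is valid for $\mathcal P(\mathbf n)$ and involves the variables of at most $\ell$ regular CRNAs. It may involve all periods, all ORs and all dummy variables, and it need not be efficiently separable. Inequalities (3) are 1-local.

Let $Q^\ell(\mathbf n)$ be the value of the LP relaxation of (2) after adding (4) and every $\ell$-local inequality.

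**PROPOSITION 5.** *For every $\varepsilon\in(0,1)$ there are $k$ and $\gamma>0$, and balanced instances with $k$ equal-length shifts and arbitrarily large $m$, such that*

$$Q^{\gamma m}(\mathbf n)=0\qquad\text{and}\qquad Q(\mathbf n)\ge(1-\varepsilon)\,c^hm.$$

The last result applies to relaxations of any size whose value is convex in the head counts. This includes every extended LP formulation in which $\mathbf n$ enters only the right-hand side, affinely.

**PROPOSITION 6.** *For every $\varepsilon\in(0,1)$ there is a one-scenario instance with equal-length shifts and a staffing vector $\mathbf n$ with $m>0$ for which the following holds. Every convex function $\Phi$ that is at most $Q$ at all staffing vectors satisfies*

$$\Phi(\mathbf n)\le Q(\mathbf n)-(1-\varepsilon)\,c^hm.$$

## 6. Scope of the Results

The lower bounds concern worst cases with long horizons, many ORs and staggered starts. They do not conflict with the experiments of Sinha et al., whose four shifts all begin at 7 a.m. With a common start, the greedy rule of Lemma 4 below, run backward in time, needs no handover between regular CRNAs. Distinct start times are therefore essential to our results.

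Proposition 6 concerns convexity in the head counts. Integer L-shaped cuts in individual binary call variables can be exact at binary points. Their coefficients require $Q(\mathbf n)$, however, and Proposition 4 applies to that computation.

The number of shifts must grow as $\varepsilon$ decreases. In any balanced instance, draw surgeries as forward arcs and CRNAs as backward arcs between time points, and decompose this Eulerian digraph into simple cycles. CRNAs on one shift give parallel arcs and so lie on distinct cycles. There are thus at least $m/k$ cycles, and the proof of Proposition 2(c) gives $Q(\mathbf n)\le(1-1/k)c^hm$. Propositions 4 and 5 therefore require $k\ge1/\varepsilon$.

## 7. Conclusion

A minimum-cost flow followed by a greedy assignment solves the second stage of SCSH to within one handover per CRNA. With sufficiently many staggered shifts, no constant-factor reduction of this worst-case error is possible through local valid inequalities, convex bounds in the head counts or, unless P = NP, any polynomial-time algorithm. Better guarantees of these kinds must use further structure, such as common start times, few ORs or a short horizon.

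We have not determined the threshold for each individual $k$. The least number of shifts for which Proposition 4 holds lies between $1/\varepsilon$ and $\exp((2/\varepsilon)^{O(1)})$, and narrowing this range is a natural next step.

## References

Alon N, Feige U, Wigderson A, Zuckerman D (1995) Derandomized graph products. *Computational Complexity* 5(1):60–75.

Amir A, Hartman T, Kapah O, Levy A, Porat E (2009) On the cost of interchange rearrangement in strings. *SIAM Journal on Computing* 39(4):1444–1461.

Anapolska M, Brandt T, Büsing C, Mömke T (2024) Multithread interval scheduling with flexible machine availabilities: Complexity and efficient algorithms. *Discrete Applied Mathematics* 358:230–253.

Arkin EM, Silverberg EB (1987) Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics* 18(1):1–8.

Bansal M, Huang KL, Mehrotra S (2018) Tight second stage formulations in two-stage stochastic mixed integer programs. *SIAM Journal on Optimization* 28(1):788–819.

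Chan SO (2016) Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63(3), Article 27.

Erdős P (1959) Graph theory and probability. *Canadian Journal of Mathematics* 11:34–38.

Guruswami V, Lee E (2015) Inapproximability of $H$-transversal/packing. arXiv:1506.06302.

Kim K, Mehrotra S (2015) A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* 63(6):1431–1451.

Kolen AWJ, Kroon LG (1993) On the computational complexity of (maximum) shift class scheduling. *European Journal of Operational Research* 64(1):138–151.

Kolen AWJ, Kroon LG (1994) An analysis of shift class design problems. *European Journal of Operational Research* 79(3):417–430.

Kolen AWJ, Lenstra JK, Papadimitriou CH, Spieksma FCR (2007) Interval scheduling: A survey. *Naval Research Logistics* 54(5):530–543.

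Krivelevich M, Nutov Z, Salavatipour MR, Verstraete J, Yuster R (2007) Approximation algorithms and hardness results for cycle packing problems. *ACM Transactions on Algorithms* 3(4), Article 48.

Marx D (2003) A short proof of the NP-completeness of circular arc coloring. Manuscript.

Sinha A, Bansal A, Ozaltin O, Russell M (n.d.) A two-stage stochastic programming approach for CRNA scheduling with handovers. Preprint.

Vygen J (1995) NP-completeness of some edge-disjoint paths problems. *Discrete Applied Mathematics* 61(1):83–90.

# Appendices

## Appendix A: Details of the Construction

### A.1. The Template

**LEMMA 2.** *Let $R,\tau\ge1$ and $g\ge2$ be integers, let $\delta\in(0,1)$, and put $d=2R\lceil8/\delta^2\rceil$. Let $L$ be the least multiple of $\tau$ with $L\ge4g(2d)^g/\delta$. There is a digraph on a set $X$ of size $L$, with its arcs partitioned into $R$ classes, such that:*

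*(a) Ignoring directions, it is a simple graph of maximum degree at most $d$ with no cycle of length at most $g$.*

*(b) If $Y,Z\subseteq X$ each have at least $\delta L$ elements, then every class contains an arc from $Y$ to $Z$.*

We call this digraph a *template*. Note that $d$ does not depend on $g$.

*Proof.* For each class, take $\lceil8/\delta^2\rceil$ independent uniform permutations $\pi$ of $X$ and include all arcs $(s,\pi(s))$. Every vertex has total degree $d$.

Fix $Y,Z$ of size at least $\delta L/2$. One permutation has no arc from $Y$ to $Z$ with probability at most $(1-|Z|/L)^{|Y|}\le e^{-\delta^2L/4}$. The probability that some class misses some such pair is therefore at most $R\,4^Le^{-2L}$. This is less than $1/2$, since $L\ge8R$.

Next count undirected cycles of length $j\le g$, including loops and parallel pairs. There are at most $L^j$ vertex sequences, and at most $d^j$ ways to choose a permutation and a direction for each step. A cycle prescribes $j$ distinct entries of the permutations, so it occurs with probability at most $(L-g)^{-j}\le(2/L)^j$. The expected number of short cycles is thus at most $g(2d)^g\le\delta L/4$.

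By Markov's inequality, some outcome misses no pair and has at most $\delta L/2$ short cycles. Delete one arc from each of them to obtain (a). For (b), remove from $Y$ the tails of the deleted arcs. At least $\delta L/2$ vertices remain, so every class has a surviving arc from them to $Z$. ∎

### A.2. The Wire Network

Let $G$ have $N$ vertices and maximum degree at most $\Delta$. Orient its edges arbitrarily and color them properly with colors $\kappa\in\{1,\dots,2\Delta\}$. Take a template with $R=4\Delta$ classes $A_{\rho\kappa}$, where $\rho\in\{1,2\}$ is called the *round*.

Color the template's arcs with $1,\dots,2d$ so that arcs with a common end get different colors. The *rank* of an arc is its color in round 1, and its color plus $2d$ in round 2. Both edge colorings can be found greedily.

A *wire* is a pair $(v,s)\in V(G)\times X$, and $s$ is its *type*. For every round $\rho$, every oriented edge $(u,v)$ of $G$ with color $\kappa$, and every arc $(s,s')\in A_{\rho\kappa}$, create a *junction* shared by the wires $(u,s)$ and $(v,s')$. The junction *lies over* $(s,s')$ and inherits its round and rank.

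A template arc determines $\kappa$, and each vertex of $G$ meets at most one edge of that color. The junctions of a wire of type $s$ therefore lie over distinct arcs at $s$. Hence there are at most $d$ of them, and their ranks are distinct.

The *wire network* $\mathcal W$ has shift set $X$. Each junction is a single arc with two end vertices of its own. Each wire $(v,s)$ becomes a path from $a_s$ to $b_s$ that traverses its junctions in increasing rank, connected by arcs private to that wire. Ranks strictly increase along every path, so $\mathcal W$ is acyclic.

Call $q$ CRNAs on every shift. Let $m_1=qL$ be their total number, and let $\nu_1$ be the corresponding cycle packing number. A set of wires is *free* if it has at most $q$ wires of each type and, for some round $\rho$, no two of its wires share a junction of round $\rho$. Let $\sigma$ be the largest size of a free set.

**LEMMA 3.** *We have $\nu_1\le2\sigma+4d\,m_1/g$. This remains true if arcs are deleted from the template before $\mathcal W$ is built.*

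*Proof.* Fix a packing of cycles. Deleting the return arcs splits its cycles into arc-disjoint source-to-sink paths. At most $q$ of these paths start at any $a_s$, and at most $q$ end at any $b_s$. A path *switches* at a junction if it enters on one wire and leaves on the other.

A path with no switch in round 1 traverses every round-1 junction of its first wire. By arc-disjointness, the first wires of such paths are distinct and share no round-1 junction. They form a free set, so there are at most $\sigma$ such paths. Similarly, a path with no switch in round 2 traverses every round-2 junction of its last wire, and there are at most $\sigma$ such paths. At most $2\sigma$ cycles contain a path of either kind.

Consider any other cycle, and let it have $r$ return arcs. For each of its paths, list the template arcs under its switches. For a path from $a_s$ to $b_{s'}$, this list is a walk from $s$ to $s'$ in the undirected template. Its ranks increase, so it has at most $4d$ edges. Its first edge is in round 1 and its last is in round 2.

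The next path on the cycle starts at $a_{s'}$. The walks therefore concatenate into a nonempty closed walk of length at most $4dr$. Consecutive edges of this walk are distinct: within one path their ranks differ, and between two paths their rounds differ. Such a closed walk in a simple graph contains a cycle, so Lemma 2(a) gives $r>g/(4d)$.

There are $m_1$ return arcs in all, so at most $4d\,m_1/g$ cycles are of this kind. The argument used only Lemma 2(a), which survives the deletion of arcs. ∎

## Appendix B: Proofs of Propositions

We first record the standard greedy assignment. Its handovers occur at shift ends, as in (4).

**LEMMA 4.** *Let $m\ge1$. Consider jobs, each an interval of periods, of which at most $\lambda_t(\mathbf n)$ are active in each period $t$. They can be fully staffed by regular CRNAs, in polynomial time, with at most $m-1$ handovers, each made by a CRNA whose shift is ending.*

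*Proof.* Process the periods in order. Keep a CRNA on a job while both the job and the shift continue. Give the other active jobs to the other on-duty CRNAs, of whom there are enough. Each CRNA hands over at most once. A CRNA whose shift ends last never does, because no job is active afterward. ∎

**Proof of Proposition 1.** Problem (6) is equivalent to a linear program whose right-hand side is affine in $\mathbf n$, so $F$ is convex. For any schedule, $y_{jt}=\sum_ix_{ijt}$ is feasible in (6) and has no greater cost. Hence $F\le Q$.

To solve (6), create time nodes $0,\dots,|T|$ and a node $(j,t)$ for each $j\in J_t$. If $j\notin J_t$, identify $(j,t)$ with time node $t$; here $J_0=J_{|T|}=\emptyset$. Time node $t$ has supply $\lambda_{t+1}-\lambda_t$, with $\lambda_0=\lambda_{|T|+1}=0$. The arcs are:

- an arc from $(j,t-1)$ to $(j,t)$, with flow $y_{jt}$, capacity $\alpha_{jt}$ and cost $-c^u$;
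- an uncapacitated arc of cost zero from $t-1$ to $t$;
- for $j\in J_t$, uncapacitated arcs of cost $c^h$ in both directions between $t$ and $(j,t)$.

The total flow crossing period $t$ is $\lambda_t$, so the zero-cost arc carries the slack in $\sum_jy_{jt}\le\lambda_t$. Conversely, every feasible $\mathbf y$ extends to a flow. Its cheapest extension pays $c^h|y_{jt}-y_{j(t+1)}|$ at each node $(j,t)$ with $j\in J_t$. Up to a constant, (6) is therefore a minimum-cost flow problem, and a binary optimum can be found in polynomial time.

Apply Lemma 4 to the maximal runs of covered periods within each surgery; there are none if $m=0$. Give the uncovered periods to the dummy. The value $F(\mathbf n)$ pays for the under-staffing and for all handovers involving the dummy. The other handovers cost at most $c^hm$. ∎

**Proof of Corollary 1.** For fixed $k$, there are polynomially many staffing vectors. Choose one that minimizes

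$$\sum_s(c^f_s+c^h)n_s+\sum_\omega p_\omega F(\omega,\mathbf n).$$

Proposition 1 gives schedules whose total cost is at most this minimum. Evaluating the expression at an optimal vector $\mathbf n^*$ bounds the minimum by $v^*+c^h\sum_sn^*_s$. Finally, $\sum_sn_s^*\le v^*/\min_sc^f_s$. ∎

**Proof of Proposition 2.** (a) Consider a schedule with $U$ and $H$ as in (5). If $U\ge M$, its cost is at least $B(\mathbf n)+c^hm$. Assume therefore that $U<M$. Between any two consecutive vertex times, there is then a period in which no on-duty CRNA is idle.

Form a graph on the $m$ CRNAs and the dummy, with an edge joining the two parties to each handover. At least $m-H$ of its components avoid the dummy. For such a component $C$, let $E_C$ be the set of surgeries on which its members work. All assignees of a surgery lie in one component. Thus the sets $E_C$ are disjoint, and $C$ staffs each surgery of $E_C$ throughout.

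In a period with no idle CRNA, the number of active surgeries of $E_C$ equals the number of on-duty members of $C$. Consider the subgraph of $\mathcal N(\mathbf n)$ formed by $E_C$ and the return arcs of $C$. It has equally many forward and backward arcs across every cut between consecutive vertices. Subtracting these equations for adjacent cuts shows that it is Eulerian. It is nonempty, so it contains a cycle.

Different components give arc-disjoint cycles. Hence $\nu\ge m-H$, and (5) gives the claim.

(b) Let each CRNA follow one path of the routing, and give all other surgeries entirely to the dummy. Then $U=H=0$, which is optimal by (5).

(c) An Eulerian digraph has equally many arcs in each direction across every cut, so the instance is balanced. A maximum packing uses every arc, since the unused arcs form an Eulerian digraph. A cycle with $r$ return arcs is itself a balanced instance with $r\ge1$ CRNAs. Lemma 4 staffs it with at most $r-1$ handovers. Summing over the cycles gives $Q(\mathbf n)\le c^h(m-\nu)$, and (a) gives equality. ∎

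**Proof of Proposition 3.** Build $\mathcal W$ with $\delta=1/(\Delta+1)$, $\tau=1$ and $g=\lceil4d/\eta\rceil$. The template depends only on $\Delta$ and $\eta$, so exhaustive search finds it in constant time.

*Making the network Eulerian.* Let $K=\lceil d(\Delta+1)/\eta\rceil$. Take $K$ disjoint copies of $\mathcal W$ and new *hub* vertices $o_0,\dots,o_K$. In copy $r$, add:

- for each $s\in X$, a new source with $q$ arcs to $a_s$ and a new sink with $q$ arcs from $b_s$;
- for each $s\in X$, $N-q$ arcs from $o_{r-1}$ to $a_s$ and $N-q$ arcs from $b_s$ to $o_r$;
- for each junction, an arc from its tail to $o_r$ and an arc from $o_{r-1}$ to its head.

The result $\mathcal N$ is acyclic. Each new source–sink pair is a shift with $q$ CRNAs. One further shift runs from $o_0$ to $o_K$ and has

$$n_0=(N-q)L+(\text{number of junctions of }\mathcal W)$$

CRNAs. Thus $k=KL+1$ and $m=Km_1+n_0$. Since $d=O(\Delta^3)$, we have $k\le\exp(O(\Delta^4/\eta))$.

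Each old terminal now has in-degree and out-degree $N$, and each end of a junction has in-degree and out-degree 2. Each copy receives $n_0$ arcs from the preceding hub and sends $n_0$ arcs to the next. Hence $\mathcal N(\mathbf n)$ is Eulerian. The network $\mathcal W$ has at most $dNL/2$ junctions, so

$$n_0\le dNL\le d(\Delta+1)\,m_1\le\eta Km_1.\tag{7}$$

Suppose all shifts except the hub shift are routed inside their own copies, integrally or fractionally. The unused capacity is zero on the arcs at their terminals, and it is conserved at every other vertex except $o_0$ and $o_K$. It is therefore an $o_0$–$o_K$ flow of value $n_0$, integral in the integral case. So any such routing extends to the hub shift.

(a) Let $V'$ be an independent set of size $q$. The wires in $V'\times X$ share no junction. They route the shifts of each copy, and this routing extends to the hub shift.

(b) Let $W$ be a set of wires that is free with respect to round $\rho$. Put $W_v=\{s:(v,s)\in W\}$ and $V'=\{v:|W_v|\ge\delta L\}$. Suppose an oriented edge $(u,v)$ of color $\kappa$ has both ends in $V'$. Lemma 2(b) gives an arc of $A_{\rho\kappa}$ from $W_u$ to $W_v$, and hence a round-$\rho$ junction shared by two wires of $W$. This is impossible, so $V'$ is independent.

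Since $\beta(G)\ge N/(\Delta+1)=\delta N$, we obtain

$$|W|\le\beta(G)L+\delta NL\le2\beta(G)L\le2\eta m_1.$$

Lemma 3 now gives $\nu_1\le5\eta m_1$.

In a packing of $\mathcal N(\mathbf n)$, at most $n_0$ cycles use a return arc from $o_K$ to $o_0$. Every other arc stays inside a copy or moves forward in the sequence $o_0$, copy 1, $o_1$, …, copy $K$, $o_K$. Each remaining cycle therefore lies in a single copy.

Within a copy, a cycle passes from $b_s$ to $a_s$ through the new sink and source. At most $q$ cycles can do so, and these passages act as the $q$ return arcs of $\mathcal W$. So each copy contains at most $\nu_1$ cycles. By (7),

$$\nu\le K\nu_1+n_0\le6\eta Km_1\le6\eta m.$$

(c) Orient and color all copies of $G_0$ identically. The wires, junctions, added arcs and head counts are then additive over these copies. Thus $\mathcal N$ is a union of $\ell$ arc-disjoint copies of the network for $(G_0,q/\ell)$, whose staffing vector is $\mathbf n/\ell$.

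In that smaller network, send $1/2$ unit along every wire and one unit along every arc at a new source or sink. Each junction carries load one. This fractionally routes all shifts but the hub shift, and the routing extends as before. ∎

**Proof of Proposition 4.** Apply Lemma 1 with $\eta=\varepsilon/6$. We may assume $N/(\Delta+1)\le q\le N$, because otherwise the answer follows from $N/(\Delta+1)\le\beta(G)\le N$.

Build the network of Proposition 3 and take $M=\lceil c^hm/c^u\rceil$. The scheduling instance has polynomial size, is balanced, and has $k$ shifts of equal length.

If $\beta(G)\ge q$, then $\mathbf n$ is routable, so $\nu=m$ and $Q(\mathbf n)=0$. If $\beta(G)\le\eta q$, then $\nu\le\varepsilon m$, and Proposition 2 gives $Q(\mathbf n)\ge(1-\varepsilon)c^hm$. The $k$ sources meet every cycle of $\mathcal N(\mathbf n)$, which proves the second statement. ∎

**Proof of Corollary 2.** Use the same reduction with rosters $|I_s|=n_s$ and $M=\lceil(c^f+c^h)m/c^u\rceil$. By balance, leaving any rostered CRNA uncalled causes at least $M$ under-staffed OR-periods. These cost at least $(c^f+c^h)m$. Hence $v^*\le c^fm$ in the first case, and $v^*\ge(c^f+(1-\varepsilon)c^h)m$ in the second. ∎

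**Proof of Proposition 5.** Let $\eta=\varepsilon/6$ and $h=\lceil1/\eta\rceil$. Let $G$ consist of $\ell$ disjoint cliques of order $2h$, and take $\Delta=2h-1$ and $q=\ell h$. Then $\beta(G)=\ell\le\eta q$. With $M=\lceil c^hm/c^u\rceil$, Propositions 2 and 3 give a balanced instance with $Q(\mathbf n)\ge(1-\varepsilon)c^hm$. By Proposition 3(c), $\gamma=\ell/m$ does not depend on $\ell$. It remains to show that $Q^\ell(\mathbf n)=0$.

In each of the $\ell$ subnetworks, decompose the flow of each shift into paths and normalize it to a probability distribution. A CRNA draws a *random route* by choosing a subnetwork uniformly and then a path from the distribution for that CRNA's shift.

Let $x^*_{ijt}$ be the probability that the route of CRNA $i$ contains a surgery active in OR $j$ in period $t$. Set all dummy and handover variables to zero. This point has cost zero.

A route occupies its CRNA in exactly the on-duty periods, so (2b) holds with equality. The value $x^*_{ijt}$ is constant during a surgery and is at most one, so (2c), (2d) and (4) hold. Fractional routability of $\mathbf n/\ell$ in each subnetwork gives $\sum_ix^*_{ijt}\le\alpha_{jt}$. Summed over $j$, both sides equal $\lambda_t(\mathbf n)$ by balance. Thus (2e) holds.

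Now take a valid inequality involving a set $C$ of at most $\ell$ regular CRNAs. Assign the members of $C$ to distinct subnetworks by a uniformly random injection, and let each draw a path there. These paths are arc-disjoint, and each has the distribution of that CRNA's random route.

Removing these CRNAs and their surgeries leaves a balanced instance. Lemma 4 completes the schedule without the dummy and in accordance with (4). We obtain a random point of $\mathcal P(\mathbf n)$ in which the members of $C$ have no handovers. Its expectation agrees with our fractional point on all variables of $C$ and all dummy variables. The fractional point therefore satisfies the inequality. ∎

**Proof of Proposition 6.** Let $\tau=\lceil5/\varepsilon\rceil$, and let $G$ be the complete graph on $N=\tau^2$ vertices. Take $\Delta=N-1$, $q=\tau$, $\delta=\tau^{-3}$ and $g=4d\tau$. Partition $X$ into equal groups $X_1,\dots,X_\tau$. Delete every template arc with both ends in one group, and build $\mathcal W$. Roster $N$ CRNAs on each shift, and put $m=\tau L$ and $M=\lceil c^hm/c^u\rceil$.

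Let $\mathbf n^r$ call $N$ CRNAs on each shift of $X_r$ and none elsewhere. It calls $m$ CRNAs in all. Wires with types in $X_r$ share no junction, so $\mathbf n^r$ is routable and $Q(\mathbf n^r)=B(\mathbf n^r)$. The average $\mathbf n$ of these $\tau$ vectors calls $q$ CRNAs on every shift. Since $\Phi$ is convex and $B$ is affine,

$$\Phi(\mathbf n)\le\frac1\tau\sum_{r=1}^{\tau}Q(\mathbf n^r)=B(\mathbf n).\tag{8}$$

Let $W$ be a free set of wires. Let $V_r$ consist of the vertices $v$ such that $(v,s)\in W$ for at least $\delta L$ types $s\in X_r$. At most $\tau N\delta L=L$ wires of $W$ lie outside $\bigcup_r(V_r\times X_r)$.

Suppose $u\in V_r$ and $v\in V_{r'}$ with $r\ne r'$. Arcs between different groups were not deleted. If $u\ne v$, Lemma 2(b) gives, in each round, a junction shared by two wires of $W$. Hence $u=v$. This leaves two cases.

*Case 1: at most one $V_r$ is nonempty.* Since $W$ has at most $q$ wires of each type, at most $qL/\tau=L$ of its wires lie in the union.

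*Case 2: at least two are nonempty.* Then every nonempty $V_r$ is the same singleton, so the union has at most $L$ elements.

Thus $\sigma\le2L$, and Lemma 3 gives $\nu_1\le4L+m/\tau=5m/\tau\le\varepsilon m$. By Proposition 2(a), $Q(\mathbf n)\ge B(\mathbf n)+(1-\varepsilon)c^hm$. Together with (8), this proves the claim. ∎
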